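\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}

\title{\bf A moving-frame proof of the projective representation\\ for replicator-driven strategies with constant payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We consider the nonlocal transport equation for a population of mixed strategies under the replicator rule, with finitely many pure strategies and a constant payoff matrix. Albi, Piu and Reynolds, building on work of Lahkar and Seymour, showed that for every initial probability measure on the closed simplex the unique measure solution is the image of the datum under a projective map, whose parameters solve an ordinary differential equation. We give a short proof of this theorem. The projective maps form an abelian group, and moving a solution along a path in this group adds the velocity of the path to the payoff gain. In the frame that follows the cumulative gain, the equation becomes $\partial_t h=0$. Existence and uniqueness both follow, with no characteristic system, no separate treatment of the boundary and no appeal to the uniqueness theory of continuity equations.
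\end{abstract}

\section{Introduction}

The replicator dynamics describes how the weights of competing strategies respond to their payoffs \cite{TaylorJonker,HofbauerSigmund}. If each member of a large population adapts a mixed strategy of its own, the state of the population is a probability measure on the simplex, and in continuous time this measure obeys a nonlocal transport equation. Such equations appear in reinforcement learning \cite{LahkarSeymour,HuEtAl}, in kinetic descriptions of zero-sum games \cite{PinascoEtAl} and in spatially inhomogeneous games \cite{AFMS}. Heterogeneous learners in discrete time are studied in \cite{BielawskiEtAl}.

Albi, Piu and Reynolds \cite{APR} recently coupled an equation of this type to a model of opinion formation. Their main theorem \cite[Theorem~3.5]{APR} solves the strategic part of the model when the payoff matrix is constant. At each time, the distribution of strategies is the image of the initial one under an explicit projective map, and the parameters of the map, the cumulative payoff gains, satisfy a closed ordinary differential equation. For densities, this reduction goes back to Lahkar and Seymour \cite{LahkarSeymour}. The version in \cite{APR} admits any initial probability measure, possibly with mass on the boundary, and asserts uniqueness among measure solutions.

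Both works use the method of characteristics. In \cite{APR} the characteristic system is integrated by means of logarithmic ratios in the interior of the simplex, and the result is extended to the boundary and checked against the weak formulation. Uniqueness then rests on the fact that every measure solution is carried by its characteristic flow. This is a theorem on linear continuity equations \cite[Section~8.1]{AGS}, which is used there without proof. Well-posedness of related models has also been obtained by fixed-point arguments for curves of measures \cite{PinascoEtAl,AFMS}, but on that route the characteristics must still be integrated to reach a formula.

We replace these steps by one symmetry of the equation. Write $\Phi_a$ for the projective map with parameter $a$. We show that
\[
\text{if $g_t$ is driven by the gain $p(t)$, then $(\Phi_{a(t)})_\#g_t$ is driven by the gain $p(t)+a'(t)$.}
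\]
The rule is obtained by differentiating the group law $\Phi_a\circ\Phi_b=\Phi_{a+b}$, and it acts as an integrating factor. Applied to a population at rest, it produces a solution. Applied to an arbitrary solution with $a'=-p$, it brings the population to rest, and this gives uniqueness. The argument proves the whole of \cite[Theorem~3.5]{APR}, with uniqueness even among signed measures, from calculus and the Picard--Lindel\"of theorem.

The ingredients are classical, and our contribution is only the proof assembled from them. The group law is Aitchison's perturbation operation on compositions \cite{Aitchison}; see \cite{Lehmann} for its relation to replicator dynamics and \cite{RajuKrishnaprasad} for the Lie-algebraic structure of replicator fields. The link between replicator trajectories and exponentials of cumulative payoffs is well known in learning theory \cite{MertikopoulosSandholm}. Reduction of a mean-field system by a group action is familiar for phase oscillators \cite{MarvelMirolloStrogatz}. Finally, testing a solution against a moving test function is the idea of the usual duality proof of uniqueness \cite[Section~8.1]{AGS}. Here the group supplies these test functions explicitly, and the same computation also yields existence.

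Section~\ref{sec:model} recalls the equation and the notion of solution. The theorem and its proof are in Section~\ref{sec:representation}, followed by the extension to strategies and convictions, and Section~\ref{sec:conclusions} comments on the scope of the method.

\section{Strategy dynamics with constant payoffs}\label{sec:model}

\paragraph{The transport equation.}
Let $K\geq2$ be the number of pure strategies; for $K=1$ the simplex is a point and there is nothing to prove. We use the reduced coordinates of \cite{APR}, omitting the hats, so that the closed simplex is
\[
\Delta:=\bigl\{\sigma\in\R^{K-1}:\ \sigma_1,\ldots,\sigma_K\geq0\bigr\},
\qquad\text{where}\quad
\sigma_K:=1-\sum_{j=1}^{K-1}\sigma_j .
\]
A payoff matrix $J\in\R^{K\times K}$ defines the affine map $G:\R^{K-1}\to\R^{K-1}$ of gains relative to the last strategy,
\[
G_i(\sigma):=\sum_{j=1}^{K}(J_{ij}-J_{Kj})\,\sigma_j,\qquad i=1,\ldots,K-1 .
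\]
With $M(\sigma):=\operatorname{diag}(\sigma)-\sigma\sigma^\top$ and a time scale $\tau_\sigma>0$, the distribution of strategies $g_t$ evolves by
\begin{equation}\label{eq:pde}
\partial_tg_t+\frac1{\tau_\sigma}\nabla_\sigma\cdot\bigl(M(\sigma)\,G(m(t))\,g_t\bigr)=0,
\qquad
m(t):=\int_\Delta\sigma\,g_t(\mathrm d\sigma).
\end{equation}

\paragraph{Solutions in the sense of measures.}
We write $\langle\varphi,g\rangle:=\int_\Delta\varphi\,\mathrm dg$, so that push-forwards are defined by $\langle\varphi,\Phi_\#g\rangle=\langle\varphi\circ\Phi,g\rangle$. A \emph{curve} is a weakly continuous family $(g_t)_{t\geq0}$ of finite signed Borel measures on $\Delta$ whose total variation is locally bounded in $t$. The bound is automatic for probability measures. For any curve,
\begin{equation}\label{eq:continuity}
(s,t)\mapsto\langle\psi_s,g_t\rangle\ \text{ is continuous whenever }\ (s,\sigma)\mapsto\psi_s(\sigma)\ \text{ is continuous},
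\end{equation}
because $\Delta$ is compact and $s\mapsto\psi_s$ is therefore continuous in the uniform norm.

For $b\in\R^{K-1}$ and $\varphi\in C^1(\Delta)$ set $L_b\varphi(\sigma):=\nabla\varphi(\sigma)\cdot M(\sigma)b$, which is linear in $b$. Given a continuous $p:[0,\infty)\to\R^{K-1}$, we say that a curve is \emph{driven by $p$} if
\begin{equation}\label{eq:driven}
\frac{d}{dt}\langle\varphi,g_t\rangle=\langle L_{p(t)}\varphi,g_t\rangle
\qquad\text{for all }\varphi\in C^1(\Delta)\text{ and }t\geq0 .
\end{equation}
A \emph{solution of \eqref{eq:pde} in the sense of measures} is a curve driven by $p=G(m)/\tau_\sigma$, where $m$ is its own mean. This is the weak formulation used in \cite{APR}. Test functions need not vanish on $\partial\Delta$, which expresses the zero-flux condition.

\begin{remark}[Regularity in time]
Nothing is lost by asking for continuity and for a classical derivative. Suppose that a family with locally bounded total variation satisfies the time-integrated form of \eqref{eq:driven}, with $p=G(m)/\tau_\sigma$. Then $t\mapsto\langle\varphi,g_t\rangle$ is continuous for $\varphi\in C^1(\Delta)$, and by density for $\varphi\in C(\Delta)$. Hence $p$ and the right-hand side of \eqref{eq:driven} are continuous, and \eqref{eq:driven} holds at every time.
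\end{remark}

\section{Exact representation in a moving frame}\label{sec:representation}

For $a\in\R^{K-1}$ and an initial probability measure $g_0$, the projective map and the corresponding mean strategy are
\begin{equation}\label{eq:Phi}
\Phi_a^i(\sigma):=\frac{\mathrm e^{a_i}\sigma_i}{\sigma_K+\sum_{j=1}^{K-1}\mathrm e^{a_j}\sigma_j},
\quad i=1,\ldots,K-1,
\qquad\qquad
\E(a):=\int_\Delta\Phi_a(\sigma)\,g_0(\mathrm d\sigma).
\end{equation}

\begin{theorem}[Projective representation {\cite[Theorem~3.5]{APR}}]\label{thm:main}
Let $J\in\R^{K\times K}$ be constant, let $\tau_\sigma>0$, and let $g_0$ be any Borel probability measure on $\Delta$.
\begin{itemize}
\item[(i)] Each $\Phi_a$ is a homeomorphism of $\Delta$ with inverse $\Phi_{-a}$.
\item[(ii)] The map $\E$ takes values in $\Delta$, and there is exactly one solution on $[0,\infty)$ of
\begin{equation}\label{eq:ode}
\T'(t)=\frac1{\tau_\sigma}\,G\bigl(\E(\T(t))\bigr),\qquad\T(0)=0 .
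\end{equation}
\item[(iii)] Equation \eqref{eq:pde} has exactly one solution in the sense of measures with datum $g_0$. It consists of the probability measures
\begin{equation}\label{eq:solution}
g_t=(\Phi_{\T(t)})_\#g_0,
\end{equation}
and it satisfies $m(t)=\E(\T(t))$ and $\T(t)=\tau_\sigma^{-1}\int_0^tG(m(s))\,\mathrm ds$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: The group law and its derivative.}
The map $\Phi_a$ multiplies the weights $\sigma_1,\ldots,\sigma_K$ by $\mathrm e^{a_1},\ldots,\mathrm e^{a_{K-1}},1$ and divides by the new total. The total is positive at every point of $\Delta$, so $\Phi_a(\sigma)$ lies in $\Delta$ and is smooth in $(a,\sigma)$. When two such maps are composed, the factors multiply and the first normalization cancels. Thus
\begin{equation}\label{eq:group}
\Phi_0=\mathrm{Id},\qquad\Phi_a\circ\Phi_b=\Phi_{a+b},
\end{equation}
which proves (i). By the quotient rule, $\partial_\varepsilon\Phi^i_{\varepsilon b}(\sigma)|_{\varepsilon=0}=\sigma_i(b_i-b\cdot\sigma)=(M(\sigma)b)_i$, and so $\partial_\varepsilon(\varphi\circ\Phi_{\varepsilon b})|_{\varepsilon=0}=L_b\varphi$ for every $\varphi\in C^1(\Delta)$. Differentiating
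$\varphi\circ\Phi_{a+\varepsilon b}=(\varphi\circ\Phi_a)\circ\Phi_{\varepsilon b}=(\varphi\circ\Phi_{\varepsilon b})\circ\Phi_a$
at $\varepsilon=0$ therefore gives
\begin{equation}\label{eq:key}
b\cdot\nabla_a(\varphi\circ\Phi_a)=L_b(\varphi\circ\Phi_a)=(L_b\varphi)\circ\Phi_a .
\end{equation}

\medskip
\noindent\textit{Step 2: Change of frame.}
We claim that, for any $C^1$ path $a:[0,\infty)\to\R^{K-1}$,
\begin{equation}\label{eq:rule}
g_t\ \text{ is driven by }\ p
\quad\Longrightarrow\quad
h_t:=(\Phi_{a(t)})_\#g_t\ \text{ is driven by }\ p+a' .
\end{equation}
By \eqref{eq:continuity}, $(h_t)$ is a curve. Fix $\varphi\in C^1(\Delta)$ and put $F(s,t):=\langle\varphi\circ\Phi_{a(s)},g_t\rangle$, so that $\langle\varphi,h_t\rangle=F(t,t)$. We differentiate in $s$ under the integral, and in $t$ by \eqref{eq:driven} with the test function $\varphi\circ\Phi_{a(s)}$. In view of \eqref{eq:key}, the results are
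\[
\partial_sF=\bigl\langle(L_{a'(s)}\varphi)\circ\Phi_{a(s)},\,g_t\bigr\rangle,
\qquad
\partial_tF=\bigl\langle(L_{p(t)}\varphi)\circ\Phi_{a(s)},\,g_t\bigr\rangle .
\]
Both are continuous by \eqref{eq:continuity}. The chain rule then gives $\frac{d}{dt}F(t,t)=\langle L_{p(t)+a'(t)}\varphi,h_t\rangle$, which is \eqref{eq:rule}.

\medskip
\noindent\textit{Step 3: Existence and uniqueness.}
Since $\Delta$ is compact and convex, the average $\E$ of the smooth map $\Phi$ is $C^1$ and takes values in $\Delta$. The right-hand side of \eqref{eq:ode} is thus bounded and $C^1$, and the Picard--Lindel\"of theorem gives (ii).

The constant curve $g_0$ is driven by $0$. By \eqref{eq:rule}, the curve of probability measures \eqref{eq:solution} is driven by $\T'$. Its mean is $m=\E(\T)$ by the definition of $\E$, so $\T'=G(m)/\tau_\sigma$. Hence it solves \eqref{eq:pde} and satisfies the two identities in (iii).

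Conversely, let $(g_t)$ be any solution with datum $g_0$ and mean $m$, and set $a(t):=\tau_\sigma^{-1}\int_0^tG(m(s))\,\mathrm ds$. Then $g_t$ is driven by $a'$, so by \eqref{eq:rule} the curve $h_t:=(\Phi_{-a(t)})_\#g_t$ is driven by $0$. This says that $\langle\varphi,h_t\rangle$ is constant for all $\varphi\in C^1(\Delta)$, a dense subset of $C(\Delta)$. Therefore $h_t=h_0=g_0$, that is, $g_t=(\Phi_{a(t)})_\#g_0$. Taking means, $m=\E(a)$, so $a$ solves \eqref{eq:ode} and equals $\T$.
\end{proof}

\begin{remark}[Role of the boundary]
In the interior of $\Delta$, the coordinates $\ln(\sigma_i/\sigma_K)$ turn $\Phi_a$ into translation by $a$, and \eqref{eq:rule} is then the Galilean addition of velocities. These coordinates are not defined on $\partial\Delta$. A uniqueness proof carried out in them would have to treat each face separately and to show that a weak solution exchanges no mass between faces. Identity \eqref{eq:key} holds on the closed simplex, so neither question arises.
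\end{remark}

In the model of \cite{APR} each agent also has a fixed conviction $u\in I:=[-1,1]$. The joint law $\eta_t$ of $(\sigma,u)$ satisfies \eqref{eq:pde} on $\Delta\times I$, with $m(t)=\int\sigma\,\mathrm d\eta_t$. Solutions are defined as in Section~\ref{sec:model}, with test functions in $C^1(\Delta\times I)$ and with $L_b$ acting on $\sigma$ only.

\begin{corollary}[Strategies and convictions {\cite[Corollary~3.10(i)]{APR}}]
In the setting of Theorem~\ref{thm:main}, let $\eta_0$ be a Borel probability measure on $\Delta\times I$ with first marginal $g_0$. The only solution with datum $\eta_0$ is $\eta_t=(\Phi_{\T(t)},\mathrm{Id})_\#\eta_0$, where $\T$ solves \eqref{eq:ode}.
\end{corollary}

\begin{proof}
The maps $(\Phi_a,\mathrm{Id})$ satisfy \eqref{eq:group} and \eqref{eq:key} on the compact set $\Delta\times I$, and the mean strategy of $(\Phi_a,\mathrm{Id})_\#\eta_0$ is $\E(a)$. Steps~2 and~3 apply with these maps in place of $\Phi_a$.
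\end{proof}

\section{Conclusions}\label{sec:conclusions}

For finitely many pure strategies and constant payoffs, the projective representation follows from the group law \eqref{eq:group} and the chain rule. Every solution is at rest in a suitable moving frame, and all the nonlinearity lies in the equation \eqref{eq:ode} for the frame. The argument relies on the gain $p(t)$ being common to all agents. It therefore does not cover the state-dependent payoffs also considered in \cite{APR}, which lie outside the original theorem as well.

\end{document}
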